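\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\dn}[1]{\mathsf{#1}}
\newcommand{\batta}{\mathfrak{B}}
\newcommand{\perr}{\mathfrak{E}}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\vconv}{\circledast}
\newcommand{\cconv}{\boxast}
\allowdisplaybreaks

\begin{document}
\title{Saturation at Any Fixed Level Can Undo\\ the Gain of Spatial Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the thresholds of spatially coupled LDPC ensembles survive LLR saturation at a level $K$ that does not grow with the chain length. Using density evolution with the flooding schedule, we show that they need not. For every rate $R$ and small $\delta>0$ we give a degree distribution and a coupling width for which belief propagation (BP) decodes chains of every length on every binary memoryless symmetric channel of capacity at least $R+\delta$. Yet for every finite $K$ there is a channel of capacity at least $1-\delta$ on which saturated BP fails at all but $O(K+1)$ positions of the chain.

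For regular ensembles with large degrees and fixed coupling width $w$, we give a channel family on which coupling multiplies the BP threshold by about $w$ or more. At every large $K$, saturated BP with unclipped channel values fails on long chains near the uncoupled threshold.

The bad channels are binary symmetric channels in which some outputs are flagged as noiseless. Their parameters lie in a narrow window and depend on $K$. In both cases, for large $K$, flipping the sign of each saturated message with a suitable probability below $e^{-K}$ brings the error probability down to $e^{-K}$ for all chain lengths.
\end{abstract}

\section{Introduction}
The thresholds of LDPC ensembles are computed for a belief propagation (BP) decoder whose log-likelihood ratios (LLRs) are unbounded. An implementation has to clip them at some magnitude $K$. Kudekar, Richardson and Iyengar \cite{KRI14,KRI14b} call the clipped decoder SatBP. They prove that for a fixed ensemble with variable degrees at least three, and suitably clipped channel values, its threshold approaches the BP threshold as $K\to\infty$.

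Their proof passes through a \emph{symmetrized} decoder, which occasionally flips the sign of a saturated message so that the densities stay symmetric. They expect the flips only to hurt, but do not prove it. Instead they take $K$ proportional to the number of iterations, so that a flip is unlikely anywhere in the computation tree. They close by asking how large $K$ must be near capacity.

This dependence on the number of iterations matters most for spatially coupled ensembles. These approach capacity universally under BP \cite{KRU13,KYMP14}. (Uncoupled ensembles are now also known to do so, by work of Mergen; see \cite{KU26}.) The rate loss of a coupled chain is removed by letting its length $L$ grow, and the number of iterations grows with it. One would like to fix $K$ once for all $L$. Since a decoding wave does the same job at every position, it is natural to expect that this is possible.

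We will see that it can be impossible, and that the loss can be nearly total. Theorem~\ref{thm:cap} gives irregular coupled ensembles that are within $\delta$ of capacity on all channels under BP. For every $K$, SatBP fails on long chains over some channel of capacity at least $1-\delta$. Theorem~\ref{thm:reg} treats regular ensembles with large degrees and fixed coupling width, on a particular channel family and with unclipped channel values. There the gain of coupling is retained on all channels up to the coupled value if $K$ is a large multiple of $L$, and SatBP fails near the uncoupled threshold if $K$ is a small multiple of $L$. In both cases the symmetrized decoder works with $K$ independent of $L$. So the flips can decide between success and failure. All results concern density evolution (DE) with the flooding schedule. The degrees are very large, and the bad channels are binary symmetric channels with some noiseless outputs, chosen from a narrow window.

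The failure has two stages. First, the set of symmetric densities is invariant under BP but can be unstable. In the middle of the chain, the error of order $e^{-K}$ caused by clipping grows geometrically, and the messages are alternately underconfident and overconfident. Second, a large overconfident step freezes the decoder in a state where messages are large and their signs are random. The decoding wave arrives too late and cannot enter this region.

The closest precedent that we know for the first stage is \cite{CKZ14}. There the Nishimori line, the analogue of density symmetry, is found to be unstable for approximate message passing with matrices of nonzero mean, and rounding errors are observed to set off the instability. Oscillations of iterative decoders are studied in \cite{Koc06}. The frozen state is similar in spirit to the glassy states of statistical physics \cite{Mon01}. Noise was found to help some quantized min-sum decoders in \cite{NSDD15}. Error propagation in windowed decoding of finite coupled codes is studied in \cite{ZMLC23}; the failure considered here persists at infinite block length.

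\section{Coupled Ensembles, Density Evolution and a Weighted Distance}
We use the notation of \cite{RiU08} for binary memoryless symmetric (BMS) channels and $L$-densities, and we condition on the all-zero codeword. The convolutions at variable and check nodes are $\vconv$ and $\cconv$. The entropy, Bhattacharyya and error probability functionals are $\ent$, $\batta$ and $\perr$.

Messages lie in $(-\infty,\infty]$. Put $t(x)=\tanh(x/2)$, write $\dn{a}(f)$ for the mean of $f$ under $\dn{a}$, and let $M_j(\dn{a})=\dn{a}(t^j)$. The check rule $\boxplus$ is defined by $t(x\boxplus y)=t(x)t(y)$. With or without symmetry,
\begin{equation}\label{eq:check}
M_j(\dn{a}\cconv\dn{b})=M_j(\dn{a})M_j(\dn{b}),\qquad
e^{-(x\boxplus y)}\le e^{-x}+e^{-y},\qquad |x\boxplus y|=|x|\boxplus|y|.
\end{equation}

For symmetric densities we use the following facts from \cite[Ch.~4]{RiU08} and \cite[Sec.~II]{KYMP14}. With $h_k=1/(2k(2k-1)\ln2)$, which sum to one,
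\begin{gather}
\ent(\dn{a}\vconv\dn{b})=\sum_{k\ge1}h_k\big(1-M_{2k}(\dn{a})\big)\big(1-M_{2k}(\dn{b})\big),\label{eq:series}\\
1-M_2\le\ent\le\batta\le\sqrt{1-M_2},\qquad \perr\le\batta.\label{eq:func}
\end{gather}
The functional $\batta$ is multiplicative under $\vconv$ and subadditive under $\cconv$. Both convolutions are continuous and preserve ordering by degradation. Degradation does not increase any $M_{2k}$, and a sequence that is monotone in this order converges.

\begin{definition}[DE for the coupled ensemble, cf.\ \cite{KRU13,KYMP14}]
The $(\lambda,d_r,L,w)$ ensemble has edge-perspective variable degree distribution $\lambda$, check degree $d_r=N+1$, length $L$ and coupling width $w$. For a channel $\dn{c}$, let $\dn{c}_i=\dn{c}$ if $1\le i\le L$ and $\dn{c}_i=\Delta_\infty$ otherwise. Starting from $\dn{b}^{(0)}_z=\Delta_0$, DE for BP is
\[
\dn{a}_i^{(\ell)}=\dn{c}_i\vconv\lambda\big(\bar{\dn{b}}_i^{(\ell-1)}\big),\qquad
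\dn{b}_z^{(\ell)}=\big(\bar{\dn{a}}_z^{(\ell)}\big)^{\cconv N},\qquad
\bar{\dn{b}}_i=\frac1w\sum_{j=0}^{w-1}\dn{b}_{i+j},\qquad
\bar{\dn{a}}_z=\frac1w\sum_{j=0}^{w-1}\dn{a}_{z-j}.
\]
We write $P_i^{(\ell)}$ for the bit error probability at position $i$ when each node adds its channel value to all its incoming messages of iteration $\ell$.
\end{definition}

The design rate tends to $1-1/(d_r\int_0^1\lambda)$ as $L\to\infty$. The case $w=1$ is the uncoupled ensemble.

We need a distance that applies to nonsymmetric densities and in which clipping at $K$ has size $e^{-K}$.

\begin{definition}[Weighted distance]
Let $\omega(x)=1/(1+e^x)$. For $f$ continuous on $(-\infty,\infty]$ and three times continuously differentiable on $\mathbb{R}$, let $\|f\|$ be the largest of $\sup|f|$ and $\sup|f^{(j)}|/\omega$, $j=1,2,3$. Set
$\|\dn{a}-\dn{b}\|=\sup_{\|f\|\le1}|\dn{a}(f)-\dn{b}(f)|$.
\end{definition}

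\begin{lemma}[Test functions under the node rules]\label{lem:test}
Let $\|f\|\le1$.
(i) For a random message $X$, the function $x\mapsto\E f(x+X)$ has norm at most $1+\E e^{-X}$.
(ii) Let $r=f-f(0)-2f'(0)t-2f''(0)t^2$. For every $y$, the function $x\mapsto r(x\boxplus y)$ has norm $O\big(|t(y)|^3(1+e^{-y})\big)$.
\end{lemma}
\begin{IEEEproof}
Part (i) follows from $\omega(x+X)\le(1+e^{-X})\omega(x)$.

For (ii) put $u=t(y)$. As a function of $t\in[-\frac12,\frac12]$, the remainder $r$ vanishes at $0$ together with its first two derivatives, and its third derivative is bounded. The first three derivatives of $t(x)$ are $O(\omega)$. This proves the claim for $|u|\le\frac12$.

We have $\|r\|=O(1)$, which settles $y=\infty$. In the remaining case let $h(x)=x\boxplus y$. Then $h'=\sinh y/(\cosh x+\cosh y)$, so $|h'|\le1$ and $h'',h'''=O(|h'|)$. The first three derivatives of $r\circ h$ are therefore at most a constant times
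\[
\omega(h)|h'|=\omega(x)\,\frac{|u|(1+t(x))}{1+u\,t(x)}\le\frac{2\omega(x)}{1+u}=\omega(x)(1+e^{-y}).
\]
\end{IEEEproof}

\begin{lemma}[Gaussian approximation]\label{lem:gauss}
Let $y_j$ be finitely many independent messages. Put $t_j=t(y_j)$, $A=\sum\E t_j$ and $V=\sum\E t_j^2$, and let $G$ be Gaussian with mean $2A$ and variance $4V$. If $f,f',f''$ and the Lipschitz constant of $f''$ are $O(1)$, then
\[
\E f\Big(\sum y_j\Big)=\E f(G)+O\Big(\sum\E|t_j|^3+\sum(\E t_j)^2\Big).
\]
\end{lemma}
\begin{IEEEproof}
We use Lindeberg's replacement argument. A function $g$ with these bounds satisfies $g=g(0)+2g'(0)t+2g''(0)t^2+O(|t|^3)$, by Taylor's theorem for $|t|\le\frac12$ and trivially otherwise. Hence $\E g(y_j)$ is within $O(\E|t_j|^3+(\E t_j)^2)$ of the mean of $g$ under the Gaussian with mean $2\E t_j$ and variance $4\E t_j^2$. Replace the summands one at a time.
\end{IEEEproof}

\section{Saturated Decoding of Coupled Ensembles}
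\subsection{The Two Decoders}
Let $\lfloor x\rfloor_K=\mathrm{sgn}(x)\min(|x|,K)$ and $\tau=\tanh(K/2)$.

\begin{definition}[SatBP and symmetrized SatBP \cite{KRI14,KRI14b}]
SatBP uses the BP check rule. A variable node with channel LLR $\mu_0$ uses the channel value $\lfloor\mu_0\rfloor_{K^c}$. It adds the extrinsic check messages to obtain a sum $x$, and sends $\lfloor x\rfloor_K$. Unless stated otherwise $K^c=\infty$, so channel LLRs are not clipped.

The symmetrized decoder has $K^c=\infty$. Whenever $|x|>K$, it also flips the sign of the outgoing message with probability
\[
\frac{e^{-K}-e^{-|x|}}{(1+e^{-K})(1-e^{-|x|})}\le e^{-K}.
\]
Its densities are symmetric. For $K=\infty$ it is BP.
\end{definition}

Our bad channels have the form
\[
\dn{c}_{\varepsilon,p}=\varepsilon\big((1-p)\Delta_\Lambda+p\Delta_{-\Lambda}\big)+(1-\varepsilon)\Delta_\infty,\qquad \Lambda=\ln\frac{1-p}{p},\quad 0<p\le\tfrac12.
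\]
A bit is \emph{noisy} with probability $\varepsilon$, and then passes through a BSC$(p)$. Otherwise it arrives correctly and is \emph{flagged} as such. The uncoded error probability is $\varepsilon p$. For fixed $\varepsilon$ the family is ordered by degradation.

\begin{definition}[Blocking]
The channel $\dn{c}_{\varepsilon,p}$ \emph{blocks} SatBP if $P_i^{(\ell)}\ge\varepsilon p/3$ for every length $L$, every iteration $\ell$ and every position $i$ with $(K+4)w\le i\le L-(K+4)w$.
\end{definition}

\subsection{Main Results}
\begin{theorem}[Capacity-approaching ensembles]\label{thm:cap}
Let $0<R<1$ and $0<\delta<(1-R)/2$. There are a degree distribution $\lambda$ with all degrees at least four, and numbers $d_r$, $w$, $K_0$ and $p_1>0$, such that the $(\lambda,d_r,L,w)$ ensemble has design rate above $R$ for all large $L$ and the following hold.
\begin{enumerate}
\item[(i)] For every BMS channel of capacity at least $R+\delta$, every $L$ and every $K\in[K_0,\infty]$, symmetrized SatBP has $\limsup_\ell P_i^{(\ell)}\le e^{-K}$ at all positions. In particular BP succeeds.
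\item[(ii)] For every $K\in(0,\infty)$ and every $K^c\in[K_0,\infty]$, SatBP is blocked by a channel $\dn{c}_{\varepsilon,p}$ with $\varepsilon\ge1-\delta$, $p\ge p_1$ and capacity at least $1-\delta$.
\item[(iii)] For either convention $K^c=\infty$ or $K^c=K$, a single such channel blocks SatBP for an unbounded set of $K$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Regular ensembles]\label{thm:reg}
Fix $w\ge2$ and $R,\delta\in(0,1)$. Let $d_l$ be large enough, and put $d_r=\lceil d_l/(1-R)\rceil$, $m=\ln(d_l-1)$, $\varepsilon=m^{10}/(d_r-1)$ and $p_0=1/(4m^9)$. There is a constant $C$, independent of $K$ and $L$, such that the following hold for the regular $(d_l,d_r,L,w)$ ensemble on the family $\{\dn{c}_{\varepsilon,p}\}_p$, with $K^c=\infty$.
\begin{enumerate}
\item[(i)] The BP threshold of the uncoupled ensemble lies in $J=[(1-\delta)p_0,(1+\delta)p_0]$.
\item[(ii)] Let $p\le(1-\delta)wp_0$. For every $L$ and every $K\in[C,\infty]$, symmetrized SatBP has $\limsup_\ell P_i^{(\ell)}\le e^{-K}$ at all positions. If $CL\le K<\infty$, then SatBP reaches $\max_iP_i^{(\ell)}\le e^{-K/2}$ at some iteration.
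\item[(iii)] For every finite $K\ge C$, SatBP is blocked for all $p$ in some open subinterval of $J$. A single $p\in J$ blocks it for an unbounded set of $K$.
\end{enumerate}
\end{theorem}

Both theorems come from one family of ensembles. Fix an integer $d\ge4$ and constants $\nu\ge0$ and $\gamma\in(0,1)$. Let $D$ be a large integer, and assume from now on that
\begin{equation}\label{eq:ens}
m=\ln D,\qquad \lambda(x)=\frac{\nu}{N}x^{d-1}+\Big(1-\frac{\nu}{N}\Big)x^{D},\qquad m^{10}\le N\le D^2,\qquad w\le m^{10}.
\end{equation}
Nodes of degree $d$ are \emph{light} and nodes of degree $D+1$ are \emph{heavy}. The regular case is $\nu=0$. All statements below hold for $D$ large enough. Constants in $O(\cdot)$ depend at most on $d,\nu,\gamma$. Terms $o(1)$ vanish as $D\to\infty$, uniformly in the channel, the saturation levels, the position and the iteration.

\section{Convergence of Symmetrized Saturated DE}
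Symmetric saturation replaces $|t|$ by $\min(|t|,\tau)$. Contrary to a remark in \cite{KRI14}, this does not preserve ordering by degradation. Let $\dn{e}$ be the BSC with $|t|=\tau$. It is degraded with respect to the BEC$(1-\tau)$, and symmetric saturation reverses their order.

We therefore use a \emph{comparison recursion}. In it the chain extends over all $i\ge1$, variable nodes use the BP rule, and
$\dn{b}_z=(\dn{e}\cconv\bar{\dn{a}}_z)^{\cconv N}$.
This recursion does preserve the order. Since $\tau|t|\le\min(|t|,\tau)$, induction shows that its densities are degraded with respect to those of symmetrized SatBP, for every $L$. (Variable densities are compared before saturation.) They improve with the iteration and degrade with the position.

Throughout this section $K\ge K_0:=4\ln(4N)$. Then $\tau^{2N}=1-o(1)$ and $\batta(\dn{e})\le2e^{-K/2}$. All degrees are at least four, so
\begin{equation}\label{eq:finish}
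\sup_z\batta(\dn{b}_z)\le4Ne^{-K/2}\quad\text{implies}\quad P_i\le(4N)^4e^{-2K}\le e^{-K}.
\end{equation}

\begin{lemma}[Heavy nodes]\label{lem:heavy}
Suppose $N(1-M_2(\dn{c}))\le(1-\gamma)wm$. At iteration $\ell$ of the comparison recursion, heavy nodes at positions $i<\ell$ send densities with $\batta\le\exp(-D^{\gamma/2})$.
\end{lemma}
\begin{IEEEproof}
This is clear for $\ell=1$. Assume it for $\ell$ and let $z\le\ell$. Every variable density is at least as good as $\dn{c}$, so by \eqref{eq:func}
\[
1-M_2(\bar{\dn{a}}_z^{(\ell)})\le\frac{\nu}{N}+\frac{1-M_2(\dn{c})}{w}+\exp(-D^{\gamma/2})\le\frac{(1-\gamma)m+O(1)}{N}.
\]
Hence $M_2(\dn{b}_z^{(\ell)})\ge cD^{\gamma-1}$ for a constant $c>0$. Each input of a heavy node at position $i\le\ell$ comes from check position $i$ with probability $1/w$. Its next output therefore has $\batta\le(1-cD^{\gamma-1}/(2w))^D\le\exp(-D^{\gamma/2})$.
\end{IEEEproof}

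\begin{lemma}[Regular case]\label{lem:regpos}
Suppose in addition that $\nu=0$. Then BP succeeds for every $L$. For finite $K$, symmetrized SatBP has $P_i^{(\ell)}\le e^{-K}$ for all $\ell\ge L+1+\log_2K$.
\end{lemma}
\begin{IEEEproof}
Let $B_\ell=\max_z\batta(\dn{b}_z^{(\ell)})$ for symmetrized SatBP on the finite chain. Lemma~\ref{lem:heavy} gives $B_{L+1}\le\frac12$. If $B_\ell\le\frac12$, then
$B_{\ell+1}\le2Ne^{-K/2}+NB_\ell^D\le\max(4Ne^{-K/2},B_\ell^2)$.
Iterate and apply \eqref{eq:finish}.
\end{IEEEproof}

The next proof is a short form of the area and potential arguments of \cite{KRU13,KYMP14}.

\begin{lemma}[Light nodes]\label{lem:area}
Let $\nu=d/(1-R)$ and $B_*=1-\delta^2/34$, with $d$ so large that $\nu B_*^{d-2}\le\frac14$. Suppose $w\ge m$, $\ent(\dn{c})\le1-R-\delta$, and the hypothesis of Lemma~\ref{lem:heavy} holds. Then symmetrized SatBP has $\limsup_\ell P_i^{(\ell)}\le e^{-K}$ for all $L$ and $i$.
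\end{lemma}
\begin{IEEEproof}
Consider the limit of the comparison recursion. Let $\dn{u}_i$ be the density sent by light nodes, and put
\[
s_{k,z}=\frac{\nu}{w}\sum_{j=0}^{w-1}\big(1-M_{2k}(\dn{u}_{z-j})\big),\qquad q_{k,z}=M_{2k}(\dn{b}_z).
\]
The sequence $s_{k,z}$ vanishes for $z\le0$ and increases in steps of at most $\nu/w$ to a limit $s_k\le\nu$. Also $s_k\ge s_1$. For each fixed $k$, Lemma~\ref{lem:heavy} gives $q_{k,z}=e^{-s_{k,z}}+o(1)$.

Change the $d$ factors of $\dn{c}\vconv\bar{\dn{b}}_i^{\vconv d}$ into $\bar{\dn{b}}_{i+1}$, one at a time. At each step the convolution of the other factors is degraded with respect to $\dn{u}_i$. By \eqref{eq:series},
\[
\ent(\dn{c}\vconv\bar{\dn{b}}_{i+1}^{\vconv d})-\ent(\dn{c}\vconv\bar{\dn{b}}_i^{\vconv d})
\ge d\sum_kh_k\big(1-M_{2k}(\dn{u}_i)\big)\big(M_{2k}(\bar{\dn{b}}_i)-M_{2k}(\bar{\dn{b}}_{i+1})\big).
\]
Summing over all integers $i$ gives
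\[
\ent(\dn{c})\ge(1-R)\sum_kh_k\sum_zs_{k,z}(q_{k,z}-q_{k,z+1}),
\]
with all terms nonnegative. Summation by parts turns the inner sum into a Riemann sum. For fixed $k$ it equals
\[
\sum_z(s_{k,z}-s_{k,z-1})(q_{k,z}-q_{k,\infty})=1-(1+s_k)e^{-s_k}+o(1).
\]
Keep finitely many $k$, of total weight at least $1-\delta/4$. We obtain $(1+s_1)e^{-s_1}\ge\delta/2$. Since $1+s\le2e^{s/2}$, this gives $e^{-s_1}\ge\delta^2/16$.

The limit $\dn{b}_\infty=\lim_z\dn{b}_z$ thus has $M_2\ge\delta^2/17$, so $B:=\batta(\dn{b}_\infty)\le B_*$. It is a fixed point of the uncoupled comparison recursion, and therefore
\[
B\le2Ne^{-K/2}+\nu B^{d-1}+NB^D\le2Ne^{-K/2}+B/2.
\]
Every $\dn{b}_z$ is at least as good as $\dn{b}_\infty$, so \eqref{eq:finish} applies.
\end{IEEEproof}

\section{Instability Analysis}
Until the influence of the ends arrives, the middle of the chain follows uncoupled DE. In this section $\dn{a}_\ell,\dn{b}_\ell$ denote the uncoupled densities of SatBP on $\dn{c}_{\varepsilon,p}$, and $\dn{a}^*_\ell,\dn{b}^*_\ell$ those of BP.

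\begin{definition}[Admissible parameters]
Put $n=\varepsilon N$, $K_*=\min(K,K^c)$ and $S=D(1-4\varepsilon p(1-p))^N$. The parameters $(\varepsilon,p,K,K^c)$ are \emph{admissible} if $K<\infty$,
\[
\tfrac12m^{10}\le n\le2m^{10},\qquad1-\varepsilon\ge m^{-5},\qquad K_*\ge\ln(10N),\qquad1\le S\le2,
\]
and either $K^c=\infty$ or $\varepsilon\ge\frac12$.
\end{definition}

We assume admissibility until Section~\ref{sec:proofs}. It gives
\[
4np=m+O(1),\qquad np^2=o(1),\qquad De^{-4np}=S+o(1),\qquad\Lambda\le K_*-\ln m.
\]
Also $\Lambda\to\infty$ and $\Lambda=O(\ln m)$. We measure the saturation error by
\begin{equation}\label{eq:kappa}
\kappa=N(1-\varepsilon)\big(1-t(K_*)\big),\qquad\text{which satisfies}\qquad e^{-K}\le m^{-5}Ne^{-K_*}\le\kappa\le\tfrac15.
\end{equation}

\subsection{One Iteration}
For a check density $\dn{b}$ put
\[
A=DM_1(\dn{b}),\qquad V=DM_2(\dn{b}),\qquad\xi=V-A,\qquad W=D\,\E_{y\sim\dn{b}}\big[|t(y)|^3(1+e^{-y})\big].
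\]
A subscript $\ell$ refers to $\dn{b}_\ell$. Symmetric densities have $\xi=0$, and we write $S_\ell$ for the common value of $A$ and $V$ for $\dn{b}^*_\ell$. Positive $\xi$ means overconfidence. Call $\dn{b}$ \emph{tame} if $A,V\in[0,3]$, $|\xi|\le\frac1{100}$ and $W\le D^{-1/4}$. The density $\Delta_0$ is tame.

Let $Z$ be a sum of at most $D$ independent messages with tame densities, not necessarily equal. Let $X=\mu_0+Z$, where $\mu_0$ is an independent noisy channel LLR. The identity $e^{-y}=1-2t+2t^2-t^3(1+e^{-y})$, with $t=t(y)$, gives the first bound in
\begin{equation}\label{eq:tails}
\E e^{-X}=\E e^{-Z}\le2,\qquad\prob\{|X|>K\}\le\prob\{|Z|>\ln m\}\le m^{-6}.
\end{equation}
The second follows from Lemma~\ref{lem:gauss}, whose error is $O(D^{-1/4})$ here.

Let $\xi_Z$ be the sum of $\E t^2-\E t$ over the summands of $Z$. The Gaussian of Lemma~\ref{lem:gauss} has $\E e^{-G}=e^{2\xi_Z}$. So if $\varphi$ is a test function for that lemma, with $\varphi(x)=ae^{-x}+O(e^{-2x})$ and $\varphi(x)=b+O(e^x)$ on all of $\mathbb{R}$, then
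\begin{equation}\label{eq:phi}
\E\varphi(X)=p\,(ae^{2\xi_Z}+b)+O(p^2).
\end{equation}
We use the following cases.
\[
\begin{array}{c|ccccccc}
\varphi&1-t&1-t^2&1-|t|^3&t'&t''&(t^2)'&(t^2)''\\\hline
(a,b)&(2,2)&(4,0)&(6,0)&(2,0)&(-2,0)&(4,0)&(-4,0)
\end{array}
\]

\begin{lemma}[Nonlinear update]\label{lem:step}
Every $\dn{b}^*_\ell$ is tame, and $S_\ell=S+o(1)$ for $\ell\ge1$. If $\dn{b}_\ell$ is tame and $\rho=\exp\big(2np(1-e^{2\xi_\ell})\big)$, then
\begin{equation}\label{eq:step}
A_{\ell+1}=S\rho\,e^{O(\kappa)+o(1)},\qquad V_{\ell+1}=S\rho^2e^{O(\kappa)+o(1)},\qquad W_{\ell+1}\le D^{-2/5}.
\end{equation}
Moreover, for $\|g\|\le1$ and with all quantities taken at iteration $\ell+1$,
\begin{equation}\label{eq:expand}
D\big(\dn{b}(g)-\dn{b}^*(g)\big)=2g'(0)(A-S_{\ell+1})+2g''(0)(V-S_{\ell+1})+O\big(D^{-2/5}N\|\dn{a}-\dn{a}^*\|\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\tilde{\dn{a}}=\dn{c}_{\varepsilon,p}\vconv\lambda(\dn{b}_\ell)$ be the variable density computed without any clipping. We first show that
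\begin{equation}\label{eq:clip}
N|M_j(\dn{a}_{\ell+1})-M_j(\tilde{\dn{a}})|=O(\kappa)\quad(j=1,2),\qquad N\|\dn{a}_{\ell+1}-\tilde{\dn{a}}\|=O(m^5\kappa).
\end{equation}
A flagged node sends $x=\lfloor K^c+Z\rfloor_K$ in place of $\infty$, and $\E e^{-x}\le3e^{-K_*}$ by \eqref{eq:tails}. For $\|f\|\le1$ we have $|f(x)-f(\infty)|\le2e^{-x}$. So flagged nodes contribute $O(\kappa)$ to both bounds. At a noisy node, clipping changes the means of $t$ and $t^2$ by $O(e^{-K}m^{-6})$. It changes the mean of $f$ by at most $e^{-K}+2\prob\{X<-K\}\le5e^{-K}$. Now \eqref{eq:clip} follows from \eqref{eq:kappa}.

Noisy heavy nodes have weight $(n-\varepsilon\nu)/N$ in $\tilde{\dn{a}}$, and noisy light nodes have weight $\varepsilon\nu/N$. By \eqref{eq:phi},
\[
N(1-M_1(\tilde{\dn{a}}))=2np(1+e^{2\xi_\ell})+o(1),\qquad N(1-M_2(\tilde{\dn{a}}))=4npe^{2\xi_\ell}+o(1).
\]
Using \eqref{eq:clip} and taking $N$th powers gives $A_{\ell+1}$ and $V_{\ell+1}$.

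Clipping does not increase $|t|$, so \eqref{eq:phi} also gives
$N(1-\dn{a}_{\ell+1}(|t|^3))\ge6npe^{2\xi_\ell}-o(1)\ge1.46m$.
By \eqref{eq:tails}, $N\dn{a}_{\ell+1}(e^{-x})\le3n$. Let $y$ be the check combination of $N-1$ or $N$ independent messages, each obeying these two bounds. Then \eqref{eq:check} gives
\begin{equation}\label{eq:third}
\E\big[|t(y)|^3(1+e^{-y})\big]\le(1+3n)D^{-1.45}\le D^{-7/5}.
\end{equation}
This bounds $W_{\ell+1}$. The same computations apply to BP, with $\kappa=0$ and $\xi=0$. The first assertion follows by induction.

For \eqref{eq:expand}, decompose $g$ as in Lemma~\ref{lem:test}(ii). The terms in $t$ and $t^2$ give the main terms. For the remainder, change the $N$ inputs of the check from $\dn{a}^*$ to $\dn{a}$ one at a time. By Lemma~\ref{lem:test}(ii) and \eqref{eq:third}, each change costs $O(D^{-7/5}\|\dn{a}-\dn{a}^*\|)$.
\end{IEEEproof}

{\em Discussion:} For small $\xi_\ell$, \eqref{eq:step} suggests $\xi_{\ell+1}\approx S\rho(\rho-1)\approx-mS\xi_\ell$. This is the instability. But $K$ may be arbitrarily large for a given $D$, so the initial error can be far smaller than the $o(1)$ terms. We need an estimate whose error is proportional to the distance from BP.

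\subsection{Growth of the Saturation Error}
Put
\[
r_\ell=D^{-1/5}N\|\dn{a}_\ell-\dn{a}^*_\ell\|,\qquad\sigma_\ell=|A_\ell-S_\ell|+|V_\ell-S_\ell|+r_\ell,\qquad\alpha_\ell=\ln\frac{A_\ell}{S_\ell},\qquad\beta_\ell=\ln\frac{V_\ell}{S_\ell}.
\]

\begin{lemma}[Linearization]\label{lem:lin}
We have $\alpha_1=-(1+o(1))\kappa$, $\beta_1=-(2+o(1))\kappa$ and $r_1=o(\kappa)$. If $\ell\ge1$ and $\dn{b}_{\ell-1},\dn{b}_\ell$ are tame, then
\[
\alpha_{\ell+1}=-m\xi_\ell+O(E_\ell),\qquad\beta_{\ell+1}=-2m\xi_\ell+O(E_\ell),\qquad r_{\ell+1}=o(\sigma_\ell+\kappa),
\]
where $E_\ell=m(|\xi_\ell|+o(1))\sigma_\ell+\kappa$.
\end{lemma}
\begin{IEEEproof}
The first two moments of $\dn{a}_{\ell+1}$ and $\dn{a}^*_{\ell+1}$ are $1-o(1)$. So $\alpha_{\ell+1}$ and $\beta_{\ell+1}$ equal $(1+o(1))N(M_j(\dn{a}_{\ell+1})-M_j(\dn{a}^*_{\ell+1}))$ for $j=1$ and $j=2$. In the first iteration the only difference from BP is that flagged nodes send $K_*$. This proves the first claim.

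Let $\ell\ge1$. By \eqref{eq:clip} it suffices to compare $\tilde{\dn{a}}$ with $\dn{a}^*_{\ell+1}$. Flagged nodes send $\infty$ in both. At a noisy heavy node, change the $D$ inputs from $\dn{b}^*_\ell$ to $\dn{b}_\ell$ one at a time. At step $k$, let $X_k$ be the channel LLR plus the other inputs. For $\|f\|=O(1)$, the function $y\mapsto\E f(y+X_k)$ has norm $O(1)$, by Lemma~\ref{lem:test}(i) and \eqref{eq:tails}. By \eqref{eq:expand}, the total change in the mean of $f$ is
\begin{equation}\label{eq:hybrid}
\frac2D\sum_{k=1}^D\Big(\E f'(X_k)(A_\ell-S_\ell)+\E f''(X_k)(V_\ell-S_\ell)\Big)+O(D^{-1/5}\sigma_\ell).
\end{equation}
At a light node the same argument gives $O(\sigma_\ell/D)$. Hence $N\|\tilde{\dn{a}}-\dn{a}^*_{\ell+1}\|=O(n\sigma_\ell)$, which bounds $r_{\ell+1}$.

For each $X_k$ the parameter $\xi_Z$ lies between $0$ and $\xi_\ell$. Take $f=t^j$ with $j=1,2$. By \eqref{eq:phi}, the expression \eqref{eq:hybrid} equals $-4jp\,\xi_\ell+O\big(p(|\xi_\ell|+p)\sigma_\ell\big)$. Multiply by $n-\varepsilon\nu$, and use $4np=m+O(1)$ and $|\xi_\ell|\le\sigma_\ell$.
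\end{IEEEproof}

\begin{lemma}[Reaching a prescribed underconfidence]\label{lem:grow}
There is a constant $\eta\in(0,\frac1{100})$ with the following property. Let $T$ be odd. Suppose a continuous path of admissible parameters has
\[
20\kappa(1.1mS)^{T-1}\le\eta\quad\text{at its start},\qquad\kappa(0.9mS)^{T-1}>\eta\quad\text{at its end}.
\]
Then on a nonempty open part of the path, $\dn{b}_T$ is tame, $-\eta\le\xi_T\le-\eta/5$ and $T\le K+1$.
\end{lemma}
\begin{IEEEproof}
We choose $\eta$ small and then $D$ large. Put $\zeta_\ell=V_\ell-S_\ell$ and $\Psi_\ell=\max_{1\le j\le\ell}|\zeta_j|$. We claim that $\Psi_\ell\le\eta$ implies
\begin{equation}\label{eq:cone}
\dn{b}_\ell\text{ is tame},\qquad\xi_\ell=\tfrac12(1+O(\eta))\zeta_\ell,\qquad\sigma_\ell\le2|\zeta_\ell|,\qquad\kappa\le|\zeta_\ell|.
\end{equation}
For $\ell=1$, the bound $|\zeta_1|\le\eta$ forces $\beta_1=O(\eta)$. Lemma~\ref{lem:lin} then gives
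\begin{equation}\label{eq:first}
\zeta_1=-2(1+O(\eta))\kappa S,\qquad A_1-S_1=\tfrac12(1+O(\eta))\zeta_1,\qquad r_1=o(|\zeta_1|).
\end{equation}
With the bound on $W_1$ in \eqref{eq:step}, this is \eqref{eq:cone}.

Assume \eqref{eq:cone} up to $\ell$. Then $|\xi_\ell|\le\eta$ and $\sigma_\ell,\kappa\le5|\xi_\ell|$, so $E_\ell=O(\eta m|\xi_\ell|)$. Lemma~\ref{lem:lin} gives
\[
\alpha_{\ell+1}=-(1+O(\eta))m\xi_\ell,\qquad\beta_{\ell+1}=-2(1+O(\eta))m\xi_\ell,
\]
with constants that do not depend on $\ell$. If also $|\zeta_{\ell+1}|\le\eta$, then $\beta_{\ell+1}=O(\eta)$, and hence
\begin{equation}\label{eq:mult}
\zeta_{\ell+1}=-(1+O(\eta))mS\zeta_\ell,\qquad A_{\ell+1}-S_{\ell+1}=\tfrac12(1+O(\eta))\zeta_{\ell+1},\qquad r_{\ell+1}=o(|\zeta_{\ell+1}|).
\end{equation}
This proves the claim. Fix $\eta$ so that each factor $1+O(\eta)$ above lies in $[0.9,1.1]$ and $|\beta_{\ell+1}|\le1.1m|\zeta_\ell|$.

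By \eqref{eq:first} and \eqref{eq:mult}, if $\Psi_\ell\le\eta$ then $\zeta_\ell$ has sign $(-1)^\ell$ and
\begin{equation}\label{eq:geo}
\kappa(0.9mS)^{\ell-1}\le|\zeta_\ell|=\Psi_\ell\le5\kappa(1.1mS)^{\ell-1}.
\end{equation}
So $\Psi_T>\eta$ at the end of the path. At the start, $|\beta_1|\le3\kappa\le\eta/4$. There, if $\Psi_\ell\le\eta$ and $\ell<T$, then \eqref{eq:geo} gives $|\beta_{\ell+1}|\le5\kappa(1.1mS)^\ell\le\eta/4$. Since $|\beta_j|\le\eta/4$ implies $|\zeta_j|\le\eta$, induction gives $\Psi_T\le\eta$. Then \eqref{eq:geo} gives $\Psi_T\le\eta/4$ at the start.

The quantity $\Psi_T$ is continuous along the path. Indeed, it is computed from finitely many finite trees and channel outcomes, whose probabilities and messages vary continuously. So $\eta/2<\Psi_T<\eta$ on a nonempty open part of the path. There $\zeta_T=-\Psi_T$, because $T$ is odd, and \eqref{eq:cone} bounds $\xi_T$. Finally \eqref{eq:kappa} and \eqref{eq:geo} give $e^{-K}e^{T-1}\le\eta<1$.
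\end{IEEEproof}

\section{Stability of the Frozen State}
We now show that the underconfidence of Lemma~\ref{lem:grow} leads in two iterations to a state that the coupled decoder never leaves. Let $\vartheta(\dn{b})=\sup_{k\ge1}|M_{2k-1}(\dn{b})|$ and $c_0=e^{-\nu}/2$.

\begin{definition}[Frozen and scattered positions]
At a given iteration, check position $z$ is \emph{frozen} if
\[
\vartheta(\dn{b}_{z'})\le D^{-1-\gamma/2}\quad\text{whenever }|z'-z|<w,\qquad\prob_{y\sim\dn{b}_z}\{|y|\ge1\}\ge c_0.
\]
Variable position $i$ is \emph{scattered} if the sum $Z$ of $D$ independent messages from $\bar{\dn{b}}_i$ satisfies $\sup_s\prob\{|Z-s|\le m\}\le m^{-11}$.
\end{definition}

\begin{lemma}[Large magnitudes]\label{lem:mag}
Let $w\le z\le L$. If positions $z-w+1,\dots,z$ are scattered, then $\prob_{y\sim\dn{b}_z}\{|y|\ge1\}\ge c_0$ at the next iteration.
\end{lemma}
\begin{IEEEproof}
With probability at least $0.9e^{-\nu}$, all $N$ inputs $x_j$ come from heavy nodes. Condition on this. By admissibility, the mean number of these nodes with a finite channel value is at most $2n$. Hence
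\[
\E\sum_je^{-|x_j|}\le Ne^{-K}+2n(m^{-11}+e^{-m})\le\tfrac19.
\]
By \eqref{eq:check} and Markov's inequality, $|y|\ge1$ with conditional probability at least $1-e/9$.
\end{IEEEproof}

\subsection{Entering and Keeping the Frozen State}
\begin{lemma}[Entry]\label{lem:entry}
In uncoupled DE, suppose $\dn{b}_T$ is tame and $-\eta\le\xi_T\le-\eta/5$. Then $\vartheta(\dn{b}_{T+2})\le D^{-2}$ and $\prob_{y\sim\dn{b}_{T+2}}\{|y|\ge1\}\ge c_0$.
\end{lemma}
\begin{IEEEproof}
In \eqref{eq:step} we have $D^{\eta/10}\le\rho\le D^{2\eta}$. Apply Lemma~\ref{lem:gauss} to the sum $Z$ of $D$ messages from $\dn{b}_{T+1}$. The error is $O(W_{T+1}+A_{T+1}^2/D)=O(D^{-2/5})$. The mean and the standard deviation of the Gaussian are both of exact order $\rho$.

It follows that $\sup_s\prob\{|Z-s|\le m\}=O(m/\rho)$, and Lemma~\ref{lem:mag} gives the second claim. Since $\Lambda=o(\rho)$, it also follows that the message of a noisy heavy node takes each sign with probability at least some constant $c_1>0$. All its odd moments are then at most $1-c_1$ in absolute value. By \eqref{eq:check}, $\vartheta(\dn{b}_{T+2})\le e^{-c_1(n-\nu)}\le D^{-2}$.
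\end{IEEEproof}

\begin{lemma}[Persistence]\label{lem:keep}
Let $n\ge(1+\gamma)wm$ and $w\le z\le L$. If $z$ is frozen at one iteration, then it is frozen at the next, whatever the densities elsewhere. While it is frozen, $P_z\ge\varepsilon p/3$.
\end{lemma}
\begin{IEEEproof}
Let $F(x)=1/(1+e^{-x})$. For real $s$ and $u=t(s)$,
\[
F(s+y)-F(s-y)=(1-u^2)\sum_{k\ge0}u^{2k}\,t(y)^{2k+1}.
\]
The coefficients are nonnegative and sum to one. So giving $y\sim\dn{b}$ an independent uniform sign changes $\E F(s+y)$ by at most $\vartheta(\dn{b})/2$.

Take a variable position $i\in\{z-w+1,\dots,z\}$. All its check positions are within distance $w-1$ of $z$. Let $Z$ be a sum of at most $D+1$ independent messages from $\bar{\dn{b}}_i$, and let $\tilde Z$ be the same sum with independent uniform signs. Changing one sign at a time gives
\begin{equation}\label{eq:logistic}
\sup_s|\E F(s+Z)-\E F(s+\tilde Z)|\le D^{-\gamma/2}.
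\end{equation}

Suppose there are exactly $D$ summands. Each has magnitude at least $1$ with probability at least $c_0/w$. So at least $D^{2/3}$ of them do, except with probability at most $1/D$. We use Erd\H{o}s's form of the Littlewood--Offord inequality \cite{Erd45}: a sum of $k$ reals of magnitude at least $1$, with independent uniform signs, lies in a given open interval of length $2$ with probability at most $2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}$. Conditioning on the magnitudes and on the smaller summands, we find that $\tilde Z$ gives mass $O(mD^{-1/3})$ to every interval of length $2m$.

Outside $[-m,m]$, the function $F$ is within $1/D$ of the unit step. So \eqref{eq:logistic} gives
\[
\prob\{\tilde Z>s+2m\}-3D^{-\gamma/2}\le\prob\{Z>s\}\le\prob\{\tilde Z>s-2m\}+3D^{-\gamma/2}.
\]
Since $\Lambda\le m$, the distribution functions of $Z$ and of $Z\pm\Lambda$ are uniformly within $O(mD^{-1/3}+D^{-\gamma/2})$ of that of $\tilde Z$.

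This has two consequences. First, each such position $i$ is scattered, so Lemma~\ref{lem:mag} renews the bound on the magnitudes at $z$. Second, the functions $t(\lfloor x\rfloor_K)^{2k-1}$ are odd, monotone and bounded by one, and $\tilde Z$ has the law of $-\tilde Z$. So the odd moments of the message of a noisy heavy node at $i$ are $o(1)$, uniformly in $k$. Every check position $z'$ with $|z'-z|<w$ is fed by at least one such $i$. At the next iteration, therefore,
\[
\vartheta(\dn{b}_{z'})\le\Big(1-(1-o(1))\frac{n}{Nw}\Big)^N\le D^{-1-\gamma/2}.
\]

For the last claim, apply \eqref{eq:logistic} to all the inputs of a noisy node at position $z$. It gives $F(\Lambda)\prob\{Z\ge\Lambda\}\le\E F(Z)\le\frac12+o(1)$. So a wrong channel value stays uncorrected with probability at least $\frac12-o(1)$.
\end{IEEEproof}

\begin{lemma}[Blocking]\label{lem:block}
If $n\ge(1+\gamma)wm$ and the conclusion of Lemma~\ref{lem:grow} holds, then $\dn{c}_{\varepsilon,p}$ blocks SatBP.
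\end{lemma}
\begin{IEEEproof}
By induction, $\dn{b}_z^{(\ell)}=\dn{b}_\ell$ whenever $\ell w\le z\le L-\ell w$. Let $(K+4)w\le i\le L-(K+4)w$. Since $T\le K+1$, all check positions within distance $w$ of $i$ follow uncoupled DE up to iteration $T+2$. By Lemma~\ref{lem:entry}, position $i$ is then frozen. Lemma~\ref{lem:keep} gives $P_i^{(\ell)}\ge\varepsilon p/3$ for all $\ell\ge T+2$.

At earlier iterations $P_i^{(\ell)}$ is at least the error probability of uncoupled BP, which is optimal on the computation tree. The densities $\dn{b}^*_\ell$ are tame and $\Lambda\to\infty$. By Lemma~\ref{lem:gauss}, that error probability is at least $(1-o(1))\varepsilon p$.
\end{IEEEproof}

\subsection{Proofs of the Theorems}\label{sec:proofs}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:cap}]
Choose $d$ and $\nu$ as in Lemma~\ref{lem:area}. In \eqref{eq:ens} take
\[
N=\lceil m^{10}\rceil,\qquad w=\Big\lceil\frac{N}{(1+R)m}\Big\rceil,\qquad\gamma=R^2/2.
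\]
Since $d_r\int_0^1\lambda>\nu/d=1/(1-R)$, the design rate exceeds $R$ for large $L$.

(i) By \eqref{eq:func}, $N(1-M_2(\dn{c}))\le N(1-R)\le(1-R^2)wm$. Lemma~\ref{lem:area} applies.

(ii) Consider the path on which $1-\varepsilon$ increases from $m^{-5}$ to $m^{-1}$ while $S$ increases from $1$ to $2$. These determine $p$ continuously. Along the path $n\ge(1+\gamma)wm$ and $p\ge p_1:=m^{-9}/9$, and both $\varepsilon$ and the capacity exceed $1-\delta$.

Suppose $K\ge\ln(10N)$, so the path is admissible. The values of $\kappa$ at its start and end satisfy $\kappa_2=m^4\kappa_1$. Let $T$ be the least positive odd integer with $\kappa_2(1.8m)^{T-1}>\eta$. By minimality, or by $\kappa_2\le\frac15$ if $T=1$,
\begin{equation}\label{eq:least}
\kappa_2(1.8m)^{T-1}\le4\eta m^2.
\end{equation}
Thus $20\kappa_1(1.1m)^{T-1}\le80\eta/m^2\le\eta$. Lemmas~\ref{lem:grow} and~\ref{lem:block} give a blocking channel.

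Suppose instead $K<\ln(10N)$, and take any channel on the path. Every check message has $|t|\le\tau^N\le\exp(-2Ne^{-K})\le e^{-1/5}$, so its magnitude is below $3$. Since $3d<\Lambda<K^c$, a light node never corrects a wrong channel value. More than half of the variable nodes are light, so the channel blocks SatBP.

(iii) Fix a channel on the path. For each large odd $T$, apply Lemma~\ref{lem:grow} while $K$ decreases from a sufficiently large value to $K_0$. With Lemma~\ref{lem:block}, this gives a blocked level $K\ge T-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:reg}]
Take $\nu=0$, $D=d_l-1$ and $\gamma=\delta$. Then $n=m^{10}\ge(1+\gamma)wm$ and $N(1-M_2(\dn{c}_{\varepsilon,p}))\le4np=mp/p_0$. The values of $p$ with $1\le S\le2$ equal $(1+O(1/m))p_0$, so they lie in $J$.

(i) Lemma~\ref{lem:regpos} with $w=1$ gives success for $p\le(1-\delta)p_0$. When $1\le S\le2$ the BP densities stay tame, so BP fails. By degradation it fails for all larger $p$.

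(ii) The first statement is Lemma~\ref{lem:regpos}. For the second we use the tree argument of \cite{KRI14}. Let $\ell=L+1+\lceil\log_2K\rceil$, and run both decoders on the same computation tree. It has at most $(d_ld_r)^{\ell+1}$ variable nodes, and the decoders agree unless a flip occurs. So SatBP has $P_i^{(\ell)}\le e^{-K}\big(1+(d_ld_r)^{\ell+1}\big)$. This is at most $e^{-K/2}$ when $K\ge CL$ and $C$ is large.

(iii) Let $S$ run from $1$ to $2$ by varying $p$. Now $\kappa$ is constant. Choose $T$ as in the previous proof. By \eqref{eq:least},
\[
20\kappa(1.1m)^{T-1}\le80\eta m^2(11/18)^{T-1}.
\]
Since $T\to\infty$ as $K\to\infty$, this is at most $\eta$ for all large $K$. Lemmas~\ref{lem:grow} and~\ref{lem:block} give the interval. The statement for a single $p$ is proved as in Theorem~\ref{thm:cap}(iii).
\end{IEEEproof}

\section{Discussion}
For a fixed ensemble, \cite{KRI14} shows that a large enough $K$ is harmless. Our results show that this is not uniform in the chain length: the limits $K\to\infty$ and $L\to\infty$ need not commute. In Theorem~\ref{thm:reg} a level proportional to $L$ is both sufficient and necessary for SatBP to work on all channels with $p\le(1-\delta)wp_0$, when this range contains $J$. The linear dependence on the number of iterations in \cite{KRI14} therefore cannot be removed in general. For the degree distribution of Theorem~\ref{thm:cap}, universal decoding requires $K$ of order at least $L/w$, which is the order of the inverse of the rate lost by terminating the chain.

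Symmetrization behaves very differently. Each flip discards a little information, but it keeps the densities symmetric, and so it never excites the unstable direction. On a blocking channel with $K$ large, the symmetrized decoder reaches error probability $e^{-K}$, while SatBP stays above a constant that does not depend on $K$. The expectation that the flips can only hurt is thus false.

We have proved failure only for some channels in a window of relative width $O(1/\ln D)$. Since SatBP does not preserve degradation, this says nothing about worse channels. The flagged outputs supply an initial error of known sign and size, and we have not treated decoders that apply random flips to clipped channel values alone. It remains open whether the failure occurs on the plain BSC or the Gaussian channel, for small degrees, or for regular ensembles whose coupling width is much larger than their degrees. It would also be useful to know whether damping or a serial schedule, which help in \cite{CKZ14}, can replace the flips.

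\end{document}
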